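# Lower bounds for greedy bottleneck computations and multicut recursions in rooted trees

Claude

*Autonomous unpublished manuscript*

**Abstract** Tamir (Top 16:114–125, 2008) solved the integer multicut and multiflow problems in a rooted tree with $n$ nodes and $K$ commodities in $O(K+n+\min(K,n)\log n)$ time. He asked whether a data structure can execute both steps of his greedy algorithm, a path minimum and a path subtraction, in inverse Ackermann time. We show that this is impossible even off-line. If the paths are known in advance but listed in an arbitrary order, and $n\le K\le n^{2-\varepsilon}$, computing the $K$ minima requires $\Omega(K\log\log n)$ comparisons in the worst case. This holds on a rooted path, with randomization and free arithmetic, and it is tight in that model. We also prove that the worst-case size of a $(\min,+)$ circuit for the multicut problem is $\Theta(n+\min(K,n)\log n)$. Hence no pure dynamic program improves on Tamir's bound. Neither result is a lower bound for unrestricted algorithms that solve a single multicut or multiflow instance.

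**Keywords** Multiflows · Multicuts · Rooted trees · Range minima · Algebraic computation trees · Tropical circuits

**Mathematics Subject Classification** 90C27 · 68Q17 · 90C39

## 1 Introduction

Consider a tree $T=(V,E)$ on $n$ nodes, directed away from its root $v_1$, and a list $p_1,\dots,p_K$ of distinct directed paths. The path $p_k$ leads from the source $s_k$ to the sink $t_k$ of commodity $k$. We call the tree and the list the *structure*. The *data* are positive integer capacities $u_e$, $e\in E$, and positive integer bounds $b_1,\dots,b_K$. The bounded multiflow problem is

$$\max\Big\{\sum_{k} f_k:\ \sum_{k:\,e\in p_k}f_k\le u_e\ \ \forall e\in E,\quad f_k\in\{0,\dots,b_k\}\ \ \forall k\Big\}.\tag{1}$$

A *multicut* is a set of edges meeting every $p_k$, and the multicut problem is

$$\min\Big\{\sum_{e\in C}u_e:\ C\text{ is a multicut}\Big\}.\tag{2}$$

Costa et al. (2003) solved (2), and (1) without the bounds $b_k$, in $O(\min(Kn,n^2))$ time. Tamir (2008) reduced this to $O(K+n+\min(K,n)\log n)$, and solved (1) in $O(n+K\log n)$ time. He arranges the paths in a *greedy order*, in which the depths of the sources are nonincreasing, and then runs the algorithm of Kolen (1982). Write

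$$r_k(e)=u_e-\sum_{j<k:\ e\in p_j}f_j\tag{3}$$

for the residual capacities. Iteration $k$ is as follows.

*Step 1.* Find the bottleneck value $c^k=\min_{e\in p_k}r_k(e)$, and let $f_k=\min\{b_k,c^k\}$.

*Step 2.* Decrease the residual capacities along $p_k$ by $f_k$.

Dynamic trees (Sleator and Tarjan 1983) execute an iteration in $O(\log n)$ time, whatever the order of the paths. Step 1 alone takes only $O(\alpha(n))$ time, where $\alpha$ is the inverse Ackermann function. Tamir (2008, Sect. 5.3) asked whether some data structure supports both steps in $O(\alpha(n))$, or at least $o(\log n)$, time.

For operations arriving on-line, a negative answer is implicit in Pătraşcu and Demaine (2006), since path subtractions and path minima simulate partial sums. In the multiflow problem, however, the whole input is available at the start. We therefore study the off-line *bottleneck problem*: given the structure and the data, compute $c^1,\dots,c^K$.

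Two earlier results are closest to this problem. Without Step 2, $O(n+K)$ comparisons suffice (Komlós 1985). With Step 2, a range searching bound of Chazelle (1997) implies that $\Omega(n\log\log n)$ operations are needed, for $K=\Theta(n)$, if the only arithmetic operations are addition and subtraction (see Sect. 5.1). That argument does not cover multiplication, and it gives no bound on the number of comparisons.

Our first result is that, for $n\le K\le n^{2-\varepsilon}$, the bottleneck problem requires $\Omega(K\log\log n)$ comparisons, even with randomization and free arithmetic. The hard instances are rooted paths whose commodities are not in greedy order. All work on the structure is free, so the bound is not the cost of sorting the terminals. In particular, Komlós's theorem does not extend to path updates. We also prove a matching randomized upper bound on the number of comparisons.

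A second possible route to a faster algorithm is to solve (2) by a direct recursion, as Hassin and Tamir (1991) do in linear time on a path. Recursions that use only minima and additions are modeled by $(\min,+)$ circuits. Lower bounds for such circuits are known for spanning trees (Jerrum and Snir 1982; Jukna and Seiwert 2019), and in terms of width parameters for several NP-hard problems (Korhonen 2021; Kluk and Nederlof 2025). We know of no earlier superlinear bound for (2). Our second result is that its worst-case circuit size is $\Theta(n+\min(K,n)\log n)$. This is Tamir's bound without the time for reading the paths.

Section 2 constructs a sequence of range additions and range minima with superexponentially many possible answers. Section 3 applies it to the bottleneck problem, and Sect. 4 treats the multicut problem. Section 5 discusses the greedy order, a consequence for the optimal values of (1), and open problems.

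## 2 Range additions and range minima

A *schedule* consists of an array of cells and a sequence of operations, each attached to a fixed nonempty interval of cells. An *update* adds a real amount to every cell of its interval. A *query* asks for the cell of least value in its interval. Some updates are *marked*, which means that the schedule prescribes their amount as $+1$ or $-1$. The other updates are *free*.

A *setting* specifies the initial values of the cells and the amounts of the free updates, in such a way that every query has a unique minimizer. Its *answer* is the list of these minimizers. Let $\Pi(H)$ denote the number of distinct answers of a schedule $H$.

**Theorem 2.1** *For every integer $B\ge2$ there are an integer $N=N_B$, with $\log N=\Theta(B^2\log B)$, and a schedule with at most $N$ cells, $5N$ operations, and at least $(B/3)^N$ answers.*

We first build a schedule that has many answers relative to its queries and free updates, but uses too many marked updates. We then let many copies of it share their marked updates.

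### 2.1 The basic schedule

Put $D=B(B-1)$. A *pulse* is a pair of marked updates on the same interval, the earlier with amount $-1$ and the later with amount $+1$.

**Lemma 2.1** *For each $h\ge0$ there is a schedule $G_h$ with $D^h$ cells, $D^h$ queries, $3BhD^{h-1}$ free updates and $4hD^h$ marked updates. Every query is on the whole array, and the marked updates are partitioned into pulses. For each $0<\delta<1/2$ there are $(B!)^{hD^{h-1}}$ settings with distinct answers in which*

*(a) every cell has value $h$ at the start and at the end, and*

*(b) at every query, the minimum has absolute value less than $\delta$.*

*Proof* The schedule $G_0$ has one cell, of value $0$, and one query.

To obtain $G_{h+1}$, take $D$ copies of $G_h$, indexed by the ordered pairs $(i,j)$ of distinct elements of $\{1,\dots,B\}$, and place them side by side in lexicographic order. The copies with first index $i$ form an interval, called *group $i$*. For $s=1,\dots,D^h$, perform the following round.

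1. In every copy, perform the updates of $G_h$ that precede its $s$th query and have not yet been performed.
2. For each $i$, make a free update on group $i$.
3. For each pair $i<j$: add $-1$ to copy $(i,j)$ and to copy $(j,i)$, query the whole array, and add $+1$ to each of the two copies. These four updates are marked and form two pulses.
4. Repeat items 2 and 3, and then repeat item 2 once more.

After the last round, perform the remaining updates of every copy. In addition to the updates of the copies, a round has $D$ queries, $3B$ free updates and $4D$ marked updates. This gives the stated counts.

We now describe the settings. Put $\eta=\delta/(B+1)$. For each copy independently, take one of the settings that the induction hypothesis provides for $\eta/2$, and raise its initial values by $1$. For each round $s$, choose a permutation $\pi_s$ of $\{1,\dots,B\}$. Give the three free updates of group $i$ in that round the amounts

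$$\eta\pi_s(i),\qquad -2\eta\pi_s(i),\qquad \eta\pi_s(i).$$

These sum to zero, so (a) holds.

Consider a query for the pair $i<j$ in round $s$. The minima of the copies $(i,j)$ and $(j,i)$ differ by less than $\eta/2$ from $\sigma\eta\pi_s(i)$ and $\sigma\eta\pi_s(j)$, respectively. Here $\sigma=1$ in the first pass through item 3 and $\sigma=-1$ in the second. Both minima have absolute value less than $\delta$, while the minimum of every other copy exceeds $1-\delta>\delta$. Hence the minimizer is unique and (b) holds.

The first query for this pair is won by $(i,j)$ if $\pi_s(i)<\pi_s(j)$, and by $(j,i)$ otherwise. The second is won by the other copy. Thus the answer determines $\pi_s$. Moreover, every copy wins exactly once in round $s$, and thereby reveals the minimizer of its own $s$th query. All our choices therefore give distinct answers. Their number is

$$(B!)^{D^h}\big((B!)^{hD^{h-1}}\big)^D=(B!)^{(h+1)D^h}.\qquad\square$$

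From now on let

$$G=G_{B-1},\qquad q=D^{B-1},\qquad S=4(B-1)q.$$

The schedule $G$ has $q$ cells, $S$ marked updates, and $4q$ unmarked operations ($q$ queries and $3q$ free updates). It has at least $(B!)^{q/B}\ge(B/3)^q$ settings that satisfy (a) and have distinct answers.

### 2.2 Sharing the marked updates

An endpoint of an update can be moved inside a gap between two cells without affecting either cell. We fill the gaps with other arrays, so that the endpoints perform the marked updates of those arrays at no extra cost.

**Lemma 2.2** *Let $H$ be a schedule with $m$ cells, $P\ge1$ marked updates and $F$ unmarked operations. There is a schedule $G*H$ with $q+Sm$ cells, $SP$ marked updates and $4qP+SF$ unmarked operations, such that*

$$\Pi(G*H)\ge (B/3)^{qP}\,\Pi(H)^S.$$

*Proof* Call the cells of $G$ *old*. For each pulse of $G$, on an interval $J$, insert one copy of the array of $H$ into the gap just left of $J$, and another into the gap just right of $J$. The ends of an array count as gaps, and copies in the same gap are ordered arbitrarily. There are $S/2$ pulses, hence $S$ copies.

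The new schedule makes $P$ runs of $G$. Before run $i$, every copy performs the unmarked operations of $H$ that precede the $i$th marked update of $H$ and have not yet been performed. After run $P$, every copy performs its remaining operations. Within a run, each query or free update of $G$ is applied to the smallest interval containing its old cells.

It remains to place the endpoints of the pulses in run $i$. For a gap $x$, let $\theta_x$ be the indicator vector of the cells to the right of $x$. Whatever its sign, the $i$th marked update of $H$ adds $\theta_x-\theta_y$ for two gaps $x,y$ of $H$.

Fix a pulse of $G$. Let $x',y'$ be the corresponding gaps in its left copy, and $x'',y''$ those in its right copy. Apply its amount $-1$ to the cells between $y'$ and $x''$, and its amount $+1$ to the cells between $x'$ and $y''$. On the old cells, both updates act exactly as in $G$. Their sum is

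$$-(\theta_{y'}-\theta_{x''})+(\theta_{x'}-\theta_{y''})=(\theta_{x'}-\theta_{y'})+(\theta_{x''}-\theta_{y''}).$$

So the completed pulse performs the $i$th marked update of $H$ in its own two copies, and changes nothing else.

A free update of $G$ covers each copy entirely or not at all. Consequently, between runs, every copy evolves as in $H$, up to a constant added to all its cells. Such a constant does not affect its queries.

Choose independently a setting of $H$ for each copy, and a setting of $G$ satisfying (a) for each run. Property (a) makes consecutive runs compatible. Finally, raise the initial values of all copies by a constant so large that their cells never win a query of $G$. The answer of $G*H$ then lists the answers of all $P$ runs and all $S$ copies. □

*Proof of Theorem 2.1* Let $H_1=G$ and $H_{d+1}=G*H_d$. By Lemma 2.2 and induction, $H_d$ has $q(S^d-1)/(S-1)\le S^d$ cells, $S^d$ marked updates and $4dqS^{d-1}$ unmarked operations, and

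$$\Pi(H_d)\ge(B/3)^{dqS^{d-1}}.$$

Take $d=4(B-1)$, so that $dq=S$, and put $N=S^d$. □

## 3 The bottleneck problem on a rooted tree

Fix a structure. A *computation tree* is a finite tree, which may depend on the structure in any way. Each internal node is a coin toss or a *comparison*, that is, a three-way branch on the sign of a real polynomial in the data. Each leaf outputs a list of rational functions of the data. For every choice of data, the output must be correct with probability at least $2/3$. The *cost* is the largest number of comparisons on a root-to-leaf path.

This model covers algorithms that handle the data by $+,-,\times,\div$ and comparisons, and it charges only for the comparisons. The next lemma is the standard leaf counting argument; compare Ben-Or (1983) and, for integer inputs, Yao (1991).

**Lemma 3.1** *Suppose there are $\Pi$ nonempty open cones of positive real data such that, on the integer points of each cone, the required output is given by a linear map. If these maps are pairwise distinct, every computation tree has cost at least $\log_3(2\Pi/3)$.*

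*Proof* A nonempty open cone contains arbitrarily large cubes of the integer grid, so no nonzero polynomial vanishes on all its integer points. There are finitely many leaves. Hence each cone has an integer point at which a leaf is correct only if its output is identically the linear map of that cone. Choose one such point in each cone. Every leaf is then correct on at most one chosen point.

By averaging, the coin tosses can be fixed so that the tree is correct on at least $2\Pi/3$ chosen points. If the cost is $t$, at most $3^t$ leaves remain reachable. □

**Theorem 3.1** *Fix $0<\varepsilon\le1$. For all sufficiently large $n$ and all $K$ with $n\le K\le n^{2-\varepsilon}$, there is a rooted path with at most $n$ nodes, and a list of at most $K$ distinct subpaths, for which every computation tree for the bottleneck problem has cost $\Omega(K\log\log n)$.*

*Proof* Let $B$ be the largest integer with $N=N_B\le n^{\varepsilon/3}$. Then $\log B=\Omega(\log\log n)$. Repeat the schedule of Theorem 2.1 $\lfloor K/(18N)\rfloor$ times on the same $m\le N$ cells. Between repetitions, reset the cells by $m$ free updates. The resulting schedule has at most $K/3$ operations and at least $(B/3)^{K/36}$ answers.

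Form a rooted path with one edge for each cell, and replace each of the $m+1$ gaps by a subpath on $\lceil\sqrt K\rceil$ nodes. The number of nodes is $(m+1)\lceil\sqrt K\rceil=O(n^{1-\varepsilon/6})$, which is at most $n$ for large $n$.

Replace an operation on an interval $I$ by up to three commodities. The first covers the cells of $I$. The other two cover the cells to the left and to the right of $I$, and are omitted if there are no such cells. Each nonempty interval of cells is represented by at least $K$ different subpaths, so all the paths can be chosen distinct.

Take any setting. Let $M>0$ exceed the absolute values of all its amounts. For an operation with amount $w$, where $w=0$ for a query, give the first commodity the bound $M-w$ and the others the bound $M$. Sending these flows subtracts $M$ from every cell and adds $w$ on $I$. Give each cell edge the capacity $U$ plus the initial value of its cell, and every other edge the capacity $2U$.

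Write $\bar r_k(e)=u_e-\sum_{j<k:\,e\in p_j}b_j$. If $k$ is the first commodity of a query, let $e_k$ be the edge of the cell that answers the query. For sufficiently large $U$,

$$b_k<\bar r_k(e)\qquad\text{for all }k\text{ and all }e\in p_k,$$

$$\bar r_k(e_k)<\bar r_k(e)\qquad\text{whenever }e_k\text{ is defined and }e\in p_k\setminus\{e_k\}.$$

For each answer, these strict homogeneous inequalities therefore define a nonempty open cone of positive data. On this cone $f_k=b_k$ for all $k$, and $c^k=\bar r_k(e_k)$ whenever $e_k$ is defined. The only capacity occurring in $\bar r_k(e_k)$ is $u_{e_k}$, so distinct answers give distinct linear maps. Apply Lemma 3.1 to these outputs. □

Next we show that no argument counting only comparisons in this model can give more. Put $\nu=n+K$ and $L=\lceil\log_2\nu\rceil+1$. A *probe* is a pair $(k,A)$ with $1\le k\le K+1$ and $\emptyset\ne A\subseteq E$. It asks for the edge of $A$ that minimizes $r_k$.

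**Lemma 3.2** *Fix a structure and $Q=O(\nu L^2)$ probes $(k_i,A_i)$. Let $u$ and $f$ in (3) range over all real vectors for which every probe has a unique minimizer. The number of possible lists of minimizers is $L^{O(\nu)}$.*

*Proof* Associate with a list $(e_1,\dots,e_Q)$ the linear form

$$\sum_i r_{k_i}(e_i)=\sum_e x_eu_e-\sum_j y_jf_j,$$

where $x_e=|\{i:e_i=e\}|$ and $y_j=|\{i:k_i>j,\ e_i\in p_j\}|$. At a point realizing one list, its form is strictly smaller than the form of any other list. Thus $(x,y)$ determines the list. There are at most $\binom{Q+\nu}{\nu}=L^{O(\nu)}$ choices for $x$.

To count the vectors $y$, number the nodes $1,\dots,n$ in preorder. The nodes below an edge $e$ form an interval $[\lambda(e),\rho(e))$. The edge belongs to $p_j$ exactly when this interval contains $t_j$ but not $s_j$. Hence $y$ is a signed sum of four vectors with entries

$$|\{i:\ k_i>j,\ \xi_i\le w_j\}|,\qquad j=1,\dots,K.\tag{4}$$

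Here $\xi_i$ is either always $\lambda(e_i)$ or always $\rho(e_i)$, and $w_j$ is either always $s_j$ or always $t_j$.

For each dyadic subinterval $J$ of $\{1,\dots,2^{L-1}\}$, sort the numbers $k_i$ with $\xi_i\in J$ in nonincreasing order. Record every $L^4$th number, together with $J$. There are at most $QL/L^4=O(\nu/L)$ records, each of $O(L)$ bits, so there are $2^{O(\nu)}$ possible collections of records.

The records determine each number $|\{i:k_i>j,\ \xi_i\in J\}|$ up to its remainder modulo $L^4$. Since $\{1,\dots,w_j\}$ is a disjoint union of at most $L$ dyadic intervals, at most $L^5$ values remain possible for each entry (4). Each of the four vectors therefore takes at most $2^{O(\nu)}L^{5K}$ values. □

We use the following result of Emamjomeh-Zadeh et al. (2016, Lemma 7 of the arXiv version). Suppose a target node is hidden in a known tree with $M$ nodes. A question at a node should report either that this node is the target, or which neighbor leads to it. If each reply is independently guaranteed correct with probability $3/4$, and is arbitrary otherwise, then $O(\log M)$ questions find the target with probability at least $2/3$.

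**Theorem 3.2** *For every structure, the bottleneck problem has a randomized computation tree of cost $O((n+K)\log\log n)$.*

*Proof* Number the edges $1,\dots,n-1$, and break ties by comparing the values $r_k(e)+e/n$. We start with a deterministic procedure. Decompose $T$ into heavy paths (Sleator and Tarjan 1983), and build a balanced binary hierarchy of segments on each of them. A directed path is a disjoint union of $O(L^2)$ segments, and only $O(L^2)$ segments meet it without being contained in it.

Maintain the minimizing edge of every segment. Initialization takes $O(n)$ comparisons. In Step 1, scan the segments that make up $p_k$, and then test the sign of $c^k-b_k+1/2$. In Step 2, recompute the minimizers of the partially covered segments from the bottom up.

Apart from the $K$ tests against the bounds, each comparison is between the minimizers of two disjoint edge sets that are fixed in advance. Its outcome is determined by a probe on their union. By Lemma 3.2, the procedure has at most $2^KL^{O(\nu)}$ different executions.

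Arrange these executions in a binary decision tree $\mathcal T$, suppressing nodes with one child. Then $\mathcal T$ has $L^{O(\nu)}$ nodes, and each leaf gives $c^1,\dots,c^K$ as linear forms in the data. Every test of $\mathcal T$ is an affine function with integer linear coefficients and a noninteger constant term. It therefore never vanishes on integer data.

The execution passes through a node $z$ of $\mathcal T$ exactly when the suitably signed tests above $z$ are all positive. Following the random product idea of Ting and Yao (1994), test the sign of the product of a uniformly random subset of them. If the execution passes through $z$, the product is positive. Otherwise it is negative with probability $1/2$.

Do this four times for $z$ and four times for each child of $z$. With probability at least $13/16$, these at most twelve comparisons tell us whether $z$ is the leaf reached by the data and, if not, which neighbor leads to that leaf. The cited search result now finds the leaf, with probability at least $2/3$, using $O(\nu\log L)$ comparisons. Since $K<n^2$, we have $\log L=O(\log\log n)$. □

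Thus, for $n\le K\le n^{2-\varepsilon}$, the worst-case cost is $\Theta(K\log\log n)$. Theorem 3.2 bounds only the number of comparisons, not the running time.

## 4 Recursions for the multicut problem on a rooted tree

A $(\min,+)$ *circuit* is an acyclic network whose inputs are the variables $u_e$ and real constants, and whose gates compute the minimum or the sum of two operands. It *solves* (2) for a given structure if its output is the optimal value for all positive integer capacities. The circuit may depend on the structure in any way.

An input is its own *derivation*. A derivation of a minimum gate consists of the gate and a derivation of one operand. A derivation of an addition gate consists of the gate and a derivation of each operand. A derivation is thus a tree, and its variable leaves form a multiset of edges. The value of the circuit is the minimum, over the derivations of the output, of the sum of the leaves. The next lemma and the exchange of subderivations used after it are standard tools (see Jerrum and Snir 1982).

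**Lemma 4.1** *Suppose a circuit solves (2). Then the edges of every derivation of the output form a multicut. Moreover, every inclusion-minimal multicut, with each edge taken once, is the multiset of some derivation of the output.*

*Proof* Replace $u$ by $\lambda u$, divide the output by $\lambda$, and let the integer $\lambda$ tend to infinity. This shows that the circuit remains correct when all its constants are set to zero. By homogeneity and continuity it is then correct for all real $u\ge0$.

For the first claim, put $u_e=0$ on the edges of the derivation and $u_e=1$ elsewhere. The output is zero, so these edges contain a multicut.

For the second, let $C$ be a minimal multicut. Put $u_e=1$ on $C$ and $u_e=|C|+1$ elsewhere. Some derivation has weight $|C|$. Its edges lie in $C$ and form a multicut, so it contains every edge of $C$, and necessarily only once. □

**Theorem 4.1** *Let $m=2^\ell$, $\ell\ge3$. There is a rooted tree with $4m-1$ nodes and $2m+1$ commodities for which every $(\min,+)$ circuit solving (2) has at least $m(\ell-2)/6$ addition gates.*

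*Proof* A *class* is a residue class modulo $2^j$ in $\{0,\dots,m-1\}$, where $0\le j\le\ell$. Ordered by inclusion, the classes form a complete binary tree. (This is the bit reversal arrangement familiar from Wilber 1989.) Attach a pendant edge $a_l$ below each singleton $\{l\}$. Above the largest class attach a directed path $Y$ whose edges, from top to bottom, are $y_{m-1},\dots,y_0$. The commodities are:

- the path $Y$;
- for each $l$, the path $Q_l$ that starts at the largest class and ends with $a_l$;
- for each $l$, the path $R_l$ that starts with $y_l$ and ends at $\{l\}$.

Note that $R_l\subseteq Y\cup(Q_l\setminus\{a_l\})$, and that $y_t\in R_l$ if and only if $t\le l$. We call $Y,Q_0,\dots,Q_{m-1}$ the *basic* paths.

Call $(i,j)$ *admissible* if $0\le j\le\ell-2$ and $0\le i<m-2^j$. There are more than $m(\ell-2)$ admissible pairs. For such a pair put $i'=i+2^j$. Let $C(i,j)$ consist of $y_i$, $a_i$, $a_{i'}$, and the edges entering the maximal classes that contain neither $i$ nor $i'$.

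The set $C(i,j)$ meets each basic path exactly once. It meets $R_i$ and $R_{i'}$ in $y_i$, and every other $R_l$ in an edge entering a class. Each of its edges lies on a basic path, so it is a minimal multicut. We will charge each admissible pair to an addition gate, so that no gate is charged more than six times.

*Choosing the gate.* Fix a derivation of $C=C(i,j)$. An occurrence of an addition gate in it splits $C$ into three possibly empty parts: the edges under the left operand, those under the right operand, and those outside.

Walk in the derivation from the leaf $a_i$ to the leaf $a_{i'}$. At each addition gate on the walk, let $X_1$ be the part containing $a_i$, let $X_2$ be the part containing $a_{i'}$, and let $X_3$ be the remaining part. The sets $X_3$ met along the walk partition $C\setminus\{a_i,a_{i'}\}$. At each gate, $X_2$ consists of $a_{i'}$ and the later sets $X_3$.

Let $Z$ be the class of $i$ modulo $2^{j+1}$. It has at least two elements and does not contain $i'$. Choose the last gate on the walk at which $X_3$ meets some $Q_l$ with $l\in Z$. Charge $(i,j)$ to this gate, and record which of the three parts (left, right, outside) are $X_1,X_2,X_3$. There are six possible records.

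*Coloring.* At the chosen gate, give a basic path the color $h$ if it meets $X_h$, and give $l$ the color of $Q_l$. By the choice of the gate, the set of colors on $Z$ is exactly $\{1,3\}$.

A class containing $i'$ has an element of color $2$. A class containing neither $i$ nor $i'$ has only one color. Every other class is contained in $Z$. Therefore

$$Z\text{ is the unique largest class whose set of colors is }\{1,3\}.\tag{5}$$

*Exchanging parts.* Suppose that $(\hat\imath,\hat\jmath)$ is charged to the same gate with the same record, and has parts $\hat X_1,\hat X_2,\hat X_3$. Exchanging the subderivations at one operand, or at both, produces derivations of the output. By Lemma 4.1,

$$C_h=(C\setminus X_h)\cup\hat X_h\ \text{ is a multicut for }h=1,2,3.$$

A basic path of color $h$ misses $C\setminus X_h$, so it must meet $\hat X_h$. Hence the two colorings coincide. By (5), $\hat\jmath=j$ and $\hat\imath\equiv i\pmod{2^{j+1}}$.

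Let $h$ be the color of $Y$, and choose $l\in\{i,i'\}$ with a color other than $h$. Then $C_h$ meets $Y$ only in $y_{\hat\imath}$, and meets $Q_l$ only in $a_l$. Since $C_h$ must meet $R_l$, we get $\hat\imath\le l\le i+2^j$. By symmetry, $i\le\hat\imath+2^j$. Together with the congruence, this gives $\hat\imath=i$.

So a gate and a record determine the admissible pair, and the theorem follows. □

The matching upper bound uses the folklore technique of merging segment trees with deferred updates. It is known for counting multicuts from the problem "Destiny" of the 2020 Chinese National Olympiad in Informatics. We include the argument to verify that it yields a circuit.

**Lemma 4.2** *Every structure has a $(\min,+)$ circuit with $O(n\log n)$ gates that solves (2).*

*Proof* Let $d(v)$ be the depth of $v$. Put $\beta_v(h)=\infty$ if some commodity has sink $v$ and a source of depth at least $h$, and put $\beta_v(h)=0$ otherwise. For integers $0\le h<2^{\lceil\log_2n\rceil}$, define

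$$g_v(h)=\beta_v(h)+\sum_{w\text{ child of }v}\min\{g_w(h),\ u_{vw}+g_w(d(w))\}.$$

For $h\le d(v)$, induction shows that $g_v(h)$ is the least weight of a set of edges below $v$ that meets all paths whose sink is in the subtree of $v$ and whose source has depth at least $h$. The optimum is $g_{v_1}(0)$.

Represent a function of $h$ by a binary tree of dyadic intervals in which every node has zero or two children. Each leaf holds a value, and each internal node holds a map $x\mapsto\min\{x+a,b\}$. To evaluate the function at $h$, start at the leaf containing $h$ and apply the maps on the way to the root. This costs $O(\log n)$ gates. The maps are closed under composition, so applying one to the whole function costs $O(1)$ gates. Each $\beta_v$ has a representation with $O(\log n)$ nodes.

Two functions are added as follows. If one tree is a single leaf with value $a$, apply $x\mapsto x+a$ to the other. Otherwise push the two root maps down to the children, add the two left subtrees, add the two right subtrees, and join the results under one root. Each call uses $O(1)$ gates and reduces the total number of nodes by one. All additions of functions therefore cost $O(n\log n)$ gates, as do the $n$ evaluations.

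The shapes of these trees do not depend on $u$, so the procedure defines a circuit. Infinite constants are removed by the rules $\min\{x,\infty\}=x$ and $x+\infty=\infty$. □

**Theorem 4.2** *Over all structures with at most $n$ nodes and at most $K$ commodities, the worst-case size of a smallest $(\min,+)$ circuit solving (2) is $\Theta(n+\min(K,n)\log n)$.*

*Proof* Put $\kappa=\min(K,n)$. Delete all subtrees that contain no source or sink. Then replace each maximal path whose inner nodes are nonterminals with one child by a single edge, whose capacity is the minimum along the path. This uses at most $n$ gates and leaves $O(\kappa)$ nodes. Lemma 4.2 gives the upper bound.

A single commodity on $n-1$ edges needs $n-2$ gates, and Theorem 4.1 gives $\Omega(\kappa\log\kappa)$. The lower bound follows because $\kappa\log_2n\le\kappa\log_2\kappa+n$. □

## 5 Related problems

### 5.1 Paths in greedy order

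Part (a) of the next proposition shows that the superexponential count behind Theorem 3.1 cannot occur in a greedy order. Part (b) shows that, even in that order, inverse Ackermann time per iteration is impossible when the arithmetic is restricted.

Part (b) is a direct reduction from the following theorem of Chazelle (1997). There are $m$ points and $m$ axis-parallel rectangles in the plane such that computing the total weight of the points in each rectangle, by a straight-line program of additions and subtractions, takes $\Omega(m\log\log m)$ operations.

**Proposition 5.1** *(a) For a structure in greedy order, the data for which every minimum in Step 1 is unique give at most $2^{n+K}$ sequences of minimizing edges.*

*(b) There are structures in greedy order, on rooted paths with $n,K=O(m)$, for which every deterministic algorithm for the bottleneck problem that handles the data only by additions, subtractions and comparisons takes $\Omega(m\log\log m)$ operations.*

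*Proof* (a) Let $e_k$ be the minimizer in iteration $k$, and let $e\in p_k$ lie below $e_k$. Every $p_j$ with $j\ge k$ that contains $e$ also contains $e_k$. Thus the inequality $r_j(e_k)<r_j(e)$ persists, and $e$ is never the minimizer after iteration $k$.

Hence, among the paths through $e$ whose minimizer is not below $e$, those with minimizer $e$ come first. Working upward from the leaves, we recover the whole sequence from the numbers $|\{k:e_k=e\}|$. These numbers can be chosen in at most $2^{n+K}$ ways.

(b) Write each of Chazelle's rectangles as a signed sum of four quadrants $\{x\ge x_0,\ y\le y_0\}$. Take a path with one edge for each abscissa of a point or a quadrant corner, increasing downward. Create a commodity for each point and each quadrant, ending with the edge of its abscissa. List them by increasing ordinate, with points first in a tie. Place their sources, at strictly decreasing depths, on an additional path above. The list is then in greedy order.

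Consider the open cone of data in which the capacities decrease steeply downward and are much larger than the bounds. There, a quadrant commodity $k$ with last edge $e$ satisfies $u_e-c^k=\sum_{j<k:\,e\in p_j}b_j$. As in Lemma 3.1, some execution of the algorithm computes these forms identically. In that execution, set the capacities and the bounds of the quadrant commodities to zero. With $O(m)$ further operations we obtain a straight-line program for the rectangle sums. □

### 5.2 Nested multiflow problems

Theorem 3.1 also has a consequence that does not refer to the greedy algorithm.

**Corollary 5.1** *For $n$ and $K$ as in Theorem 3.1, computing the optimal value of (1) for every initial segment of a given list of commodities has worst-case cost $\Omega(K\log\log n)$, even on a rooted path.*

*Proof* Follow the proof of Theorem 3.1, using a quarter as many repetitions. Replace a query on $I$ by three operations: a large negative update on $I$, a query on the whole array, and the opposite update. The answers are unchanged. Put first in the list an extra commodity $0$ that uses the whole rooted path, with a bound exceeding every capacity.

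On each of the resulting cones, the optimum for commodities $0,\dots,k-1$ is

$$\sum_{1\le j<k}b_j+\min_{e\in E}\bar r_k(e),$$

where $\bar r_k$ omits commodity $0$. This value is attained by taking $f_j=b_j$ for $j\ge1$ and giving the remaining capacity to commodity $0$. It cannot be exceeded, since for every edge $e$ the total flow is at most $u_e+\sum_{1\le j<k:\,e\notin p_j}b_j$. When $k$ represents a query, the value is a linear form that identifies its minimizer. Lemma 3.1 applies. □

### 5.3 Open problems

For $K=\Theta(n)$, the total number of operations needed for the bottleneck problem lies between $\Omega(n\log\log n)$ and $O(n\log n)$. By Theorem 3.2, a stronger lower bound valid for randomized algorithms would have to charge for arithmetic. We also do not know whether the bound of Theorem 3.2 can be attained deterministically, or with linear comparisons only.

Our results do not exclude a faster algorithm for (1) or (2), but they restrict its form. In the models above, a linear-time algorithm based on additions, subtractions and comparisons must find the flows without evaluating every minimum in Step 1. An algorithm for (2) that uses $o(n\log n)$ operations when $K=\Theta(n)$ cannot be a fixed recursion in minima and additions.
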